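# The Worst Communication Network for Combining Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experts in a network replace their forecasts by local averages, and a decision-maker then averages their reports. Fernandes (2026) bounded the resulting variance for one round of communication on a tree and left open the sharp bound for connected networks. We prove that the star is the unique worst connected network of every size, and we find the worst network when each expert must consult a given number of colleagues. Our main result covers repeated communication. Once the number of experts exceeds an absolute constant, the star is the unique worst connected network after every number of rounds. The worst-case variance therefore has a closed form. Its network component converges to $\frac19\bigl(1-(-\frac12)^t\bigr)^2$ after $t$ rounds, so two rounds give the best guarantee.

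*JEL Classification:* C53, D83, D85.

*Keywords:* forecast combination, DeGroot learning, extremal networks, wisdom of crowds.

## 1. Introduction

Equal weights are optimal for combining equally precise and equally correlated forecasts. If the forecasters confer first, an equally weighted average of their reports becomes an unequally weighted average of their original information. A decision-maker who does not know who spoke to whom needs a bound on the loss that holds for every network.

Fernandes (2026) measures the loss by a statistic $Q$, which equals the sum of the squared effective weights. His Proposition 3 gives $Q\ge 1/n$ for connected networks of $n$ experts, and $Q\le \frac14+\frac1n-\frac1{n^2}$ for trees. The upper bound is not attained, and its proof deteriorates as links are added. He leaves open both a tight bound for connected networks and the case of repeated communication. We address both questions, writing $Q_t$ for the statistic after $t$ rounds.

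An example shows why repetition is delicate. Consider three large networks: a star, two hubs that are both linked to everyone else, and a star whose leaves are linked in pairs. In the limit, the total weight on the hubs satisfies $u_{t+1}=p(1-u_t)$ and $u_0=0$, with $p=\frac12,\frac23,\frac13$ respectively. Table 1 lists the resulting values.

| Network | $t=1$ | $t=2$ | $t=3$ | $t=4$ | $t=\infty$ |
|---|---|---|---|---|---|
| Star | .250 | .063 | .141 | .098 | .111 |
| Two hubs | .222 | .025 | .134 | .052 | .080 |
| Paired leaves | .111 | .049 | .067 | .061 | .063 |

*Table 1. Limits of $Q_t$ as $n\to\infty$.*

The statistic oscillates, and the last two networks change places from round to round. A ranking at one horizon thus does not carry over to the next. We show that the star nevertheless comes first at all horizons among all sufficiently large connected networks.

## 2. Literature review and contribution

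Forecast combination goes back to Bates and Granger (1969), and its Gaussian formulation with dependent experts to Winkler (1981). The closest work is Fernandes (2026). The one-round model, its variance formula, the lower bound $1/n$ and the one-round value of the star are his.

Repeated averaging is the rule of DeGroot (1974). Golub and Jackson (2010) characterize when its consensus is accurate in large populations. Bullo, Fagnani and Franci (2020) treat finite horizons, characterize when $Q_t\to0$, and use a star as an example of failure. Pilgrim and Becker (2024) study an equivalent statistic for arbitrary influence matrices, where the general bound amounts to $Q_t\le1$. Liu, Xiong, Zhang and Tang (2026) use $1/Q_t$ as an effective sample size. At $t=\infty$ the statistic depends only on the degrees, and its maximum can also be obtained from the inequality of de Caen (1998). We know of no earlier determination of the maximum over connected networks at any finite $t\ge1$.

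Our one-round maximizers also minimize the Randić index under a minimum-degree constraint (Divnić and Pavlović, 2013; Liu et al., 2013). The device of separating the nodes of largest degree, used for Proposition 1, appears in that literature; see Milivojević and Pavlović (2016). The inequality behind Lemma 3 is a case of the operator Jensen inequality (Davis, 1957). We prove what we need from these ideas directly.

## 3. Model

*Forecasts.* Experts $i\in N=\{1,\dots,n\}$, with $n\ge3$, hold unbiased forecasts of $\theta$. Their errors have variance $\sigma^2$ and pairwise correlation $\rho\in[0,1)$.

*Network.* A network $G$ is a symmetric zero-one matrix $A$ with unit diagonal. Diagonal entries are *loops*, and pairs $i\ne j$ with $A_{ij}=1$ are *links*. The degree $d_i=\sum_jA_{ij}$ counts the loop, so $i$ has $d_i-1$ neighbors. Networks are connected, so $d_i\ge2$. Put $D=\operatorname{diag}(d_i)$ and $P=D^{-1}A$. The star on $n$ nodes is $S_n$.

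*Communication.* Each round multiplies the vector of forecasts by $P$. The first round is the Bayesian update of Fernandes (2026), and later rounds repeat the same rule naively. After $t$ rounds the decision-maker takes the simple average. The original forecast of expert $i$ then has weight $W_t(i)/n$, where $W_t=(P^t)'\mathbf 1$. These weights sum to one, so the combined forecast is unbiased, with variance
$$\sigma^2\bigl[\rho+(1-\rho)Q_t(G)\bigr],\qquad Q_t(G)=\frac{|W_t|^2}{n^2}.$$
Here $|\cdot|$ is the Euclidean norm, and $t=\infty$ denotes the limit. The statistic of Fernandes (2026) is $Q_1$.

## 4. Main Results

Appendix A proves the propositions, using the lemmas of Appendix B.

### 4.1. One Round of Communication

The *complete split network* with $\delta$ hubs has $\delta$ experts linked to everyone and no other links.

**Proposition 1.** *Suppose every expert has at least $\delta$ neighbors, where $1\le\delta\le n-2$, and let $j=\min\{\delta,\lfloor n/2\rfloor\}$. Then*
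$$Q_1(G)\le \frac1n+\frac{j(n-j)}{n}\left(\frac1{\delta+1}-\frac1n\right)^2 .$$
*For $\delta\le n/2$, equality holds exactly for the complete split network with $\delta$ hubs. For $\delta>n/2$, the bound is attained whenever $n\not\equiv2\pmod 4$ or $\delta$ is odd. In particular, every connected network satisfies*
$$Q_1(G)\le\frac14-\frac1{4n}+\frac2{n^2}-\frac1{n^3},$$
*with equality only for the star.*

The last bound is smaller than the earlier bound for trees and holds without any sparsity assumption. Requiring $\delta$ neighbors lowers the limiting worst case to $\delta/(\delta+1)^2$.

### 4.2. Repeated Communication

Let $\lambda=\frac1n-\frac12$ and $\Gamma=\frac{(n-1)(n-2)}{3n-2}$. In the star, the hub's coordinate $w_t^*$ of $W_t$ satisfies $w^*_0=1$ and $w^*_{t+1}=w_t^*/n+(n-w_t^*)/2$. Hence
$$w_t^*=1+(1-\lambda^t)\Gamma,\qquad Q_t(S_n)=\frac1n+\frac{(n-1)(n-2)^2}{n(3n-2)^2}\,(1-\lambda^t)^2. \tag{1}$$
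We first give two bounds that cover small networks as well as large ones.

**Proposition 2.** *Let $G$ be connected.*

*(a) For $n\ge3$ and $2\le t\le\infty$, $Q_t(G)<Q_1(S_n)$.*

*(b) For $n\ge6$ and $t$ even or infinite, $Q_t(G)\le Q_\infty(S_n)$.*

One round on a star is thus the worst pair of network and horizon, for every $n$. The main result identifies the worst network at each horizon separately.

**Proposition 3.** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$, all $t\in\{1,2,\dots,\infty\}$ and all connected networks $G$ on $n$ nodes,*
$$Q_t(G)\le \frac1n+\frac{(n-1)(n-2)^2}{n(3n-2)^2}\left[1-\Bigl(\frac1n-\frac12\Bigr)^t\right]^2,$$
*with equality if and only if $G$ is the star.*

The threshold does not depend on $t$, so the horizon may grow with $n$ at any rate. Write
$$\beta_t=\tfrac13\bigl(1-(-\tfrac12)^t\bigr).$$
The next statement follows immediately.

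**Corollary 1.** *Uniformly in $t\ge1$, $\max_G Q_t(G)=\beta_t^2+O(1/n)$. For $n\ge n_0$, this maximum is largest at $t=1$ and smallest at $t=2$.*

The limiting guarantees are $\frac14,\frac1{16},\frac9{64},\frac{25}{256},\dots$, tending to $\frac19$. A second round divides the network component of the worst-case variance by four, and any further discussion weakens that guarantee.

The proof of Proposition 3 has three ingredients. For $t=2$ and odd $t\ge3$, every expert who is not a leaf attached to a hub lowers the bound on the hubs' weight by a fixed amount, whatever the horizon (Lemma 4). A perturbation argument turns this estimate into exact optimality. The remaining even horizons follow by interpolating between $t=2$ and the spectral bound behind Proposition 2(b).

## 5. Conclusion

The star is the worst connected network after one round for every $n$, and after any number of rounds for $n\ge n_0$. We have not computed $n_0$. For smaller networks and finite $t\ge2$ we prove only Proposition 2, and whether $n_0=3$ suffices remains open. Repeated communication under a minimum-degree constraint is also open. Table 1 shows that the one-round maximizer for $\delta=2$ is no longer the maximizer after two rounds.

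## Appendix A. Proofs of main results

Let $\langle u,v\rangle=\sum_id_iu_iv_i$, with norm $\|\cdot\|$. For this inner product $P$ is self-adjoint, with spectrum in $[-1,1]$. Put $f=D^{-1}\mathbf 1$ and $f^{(s)}=P^sf$. Then
$$\langle f,u\rangle=\mathbf 1'u,\qquad W_s=Df^{(s)},\qquad 0\le f^{(s)}\le\tfrac12,\qquad \|f^{(s)}\|^2\le\|f\|^2\le \tfrac n2. \tag{2}$$
For a function $\psi(\mu)$ on $[-1,1]$ with $\psi(1)=1$, define
$$\Delta_\psi=\psi(P)'\mathbf 1-\mathbf 1,\qquad M(\psi)=\sqrt{\tfrac{n-1}{n}}\,|\Delta_\psi|.$$
Since $\mathbf 1'\Delta_\psi=0$, we have $n^2Q_t=n+\frac n{n-1}M(\mu^t)^2$. For $t=\infty$, read $\mu^t$ as the indicator of $\{1\}$. By (1), the star has $M(\mu^t)=(1-\lambda^t)\Gamma$.

### Proof of Proposition 1

The Laplacian $\Lambda=D-A$ has eigenvalues in $[0,n]$, and $W_1-\mathbf 1=-\Lambda f$. Hence $|W_1-\mathbf 1|^2\le n f'\Lambda f$. Set
$$u_i=\frac{1/d_i-1/n}{1/(\delta+1)-1/n}\in[0,1],\qquad E=\sum_{\text{links }ik}(u_i-u_k)^2 .$$
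It suffices to show $E\le j(n-j)$. The sum over all pairs is convex in $u$, so it is maximized on $\{0,1\}^n$. Thus $E\le\lfloor n^2/4\rfloor$, which settles $\delta>n/2$.

Let $\delta\le n/2$. Order the nodes so that $u_1\le\dots\le u_n$, and charge each link to its later endpoint. A node $i>\delta$ is charged at most
$$\sum_{k\le\delta}(u_i-u_k)^2+(d_i-1-\delta)(u_i-u_\delta)^2 .$$
By the definition of $u_i$, we have $(d_i-1-\delta)u_i=(\delta+1)(1-u_i)(1-d_i/n)\le2\delta(1-u_i)$. The last term of the charge is therefore at most
$$2\delta(1-u_i)(u_i-u_\delta)\le\sum_{k\le\delta}(1-u_i)(1+u_i-2u_k). \tag{3}$$
So the charge is at most $\sum_{k\le\delta}(1-u_k)^2\le\sum_{k\le\delta}(1-u_k)$. Links among the first $\delta$ nodes contribute at most $(\delta-1)\sum_{k\le\delta}u_k$. Altogether,
$$E\le\delta(n-\delta)-(n-2\delta+1)\sum_{k\le\delta}u_k .$$
If $E=\delta(n-\delta)$, then $u_k=0$ for $k\le\delta$, and equality in (3) forces $u_i=1$ for $i>\delta$. This is the complete split network.

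Conversely, suppose $j'$ nodes have degree $n$ and the others have degree $\delta+1$. Then $E=j'(n-j')$. Also, $f$ minus its mean is an eigenvector of $\Lambda$ with eigenvalue $n$, so the Laplacian bound is tight. For $j'\le\delta$, such a network exists when there is a $(\delta-j')$-regular simple graph on $n-j'$ nodes, that is, when $(\delta-j')(n-j')$ is even. Take $j'=\delta$ if $\delta\le n/2$. Otherwise, under the stated parity condition, one of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ works. ∎

### Proof of Proposition 2

(a) For $n=3$ the only networks are the star and the triangle, and the claim is immediate. Let $n\ge4$. We first check that
$$(1+\mu)(\mu^t-\tfrac12)^2\le\frac{7+3\mu}{20}\qquad(-1\le\mu\le1,\ t\ge2).$$
If $\mu^t\in[0,1]$, the left side is at most $(1+\mu)/4$, which suffices. Otherwise $\mu=-p<0$ and $t\ge3$ is odd. The left side is then largest at $t=3$, where the inequality reduces to $(1-p)p^3(1-p+p^2)\le\frac1{10}$. For $p\in[.1,.9]$ this product is at most $\frac{27}{256}\cdot 0.91<\frac1{10}$. For other $p$, already $(1-p)p^3\le\frac1{10}$.

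Lemmas 1 and 2 with $r=1$ now give
$$\bigl(\tfrac12+M(\mu^t)\bigr)^2\le\frac{(7n+3)(n^2-2n+4)}{40(n+2)}<\frac{(n^2-2n+2)^2}{4n^2}=\bigl(\tfrac12+(1-\lambda)\Gamma\bigr)^2 .$$
The strict inequality is equivalent to $n^3(3n^2-9n-22)+68n^2-120n+80>0$. This expression equals $48$ at $n=4$ and is clearly positive for $n\ge5$.

(b) For $n\ge6$ we have $r=\frac{n+2}{2(n-2)}\le1$. If $0\le\psi\le1$, Lemma 2 applies with $(\gamma_0,\gamma_1)=(\frac14,\frac r4)$. With Lemma 1 it gives $\frac12+M(\psi)\le\frac{2n^2-3n+2}{2(3n-2)}=\frac12+\Gamma$. Thus
$$M(\psi)\le\Gamma\quad\text{whenever } 0\le\psi\le1\text{ and }\psi(1)=1. \tag{4}$$
Take $\psi=\mu^t$. ∎

### Proof of Proposition 3

Proposition 1 covers $t=1$. Let $\mathcal T=\{2\}\cup\{3,5,7,\dots\}$. We claim that for large $n$, all $t\in\mathcal T$ and all connected $G\ne S_n$,
$$n^2Q_t(G)\le n^2Q_t(S_n)-1. \tag{5}$$
Suppose that (5) fails along a sequence of pairs $(G,t)$ with $n\to\infty$. All asymptotic estimates below are uniform in $t$. Write $W=W_t$ and $\beta=\beta_t\in[\frac14,\frac38]$. By (1), $w_t^*=\beta n+O(1)$, so
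$$|W|^2\ge\beta^2n^2-O(n). \tag{6}$$
We use the notation $L,F,g,k(H)$ introduced before Lemma 3, and the constant $c$ of Lemma 4.

**Step 1: there is a single hub.** Let $H=\{i:W(i)\ge\sqrt n\}$. Since $W$ sums to $n$, we have $|H|\le\sqrt n$ and $\sum_{i\in L}W(i)^2\le n^{3/2}$. Let $Z$ be the Euclidean norm of $W$ restricted to $H$. By (6), $Z\ge\beta n-o(n)$.

Let $x=W/Z$ on $H$ and $x=0$ on $L$, and put $\xi=\max_ix_i$. Then $|x|=1$ and
$$Z=\mathbf 1'P^tx=\langle f^{(t-1)},Px\rangle. \tag{7}$$
Nodes of $H$ contribute at most $|H|^{3/2}/2=o(n)$ to (7), because $(Ax)_i\le|H|^{1/2}$. On $L$, Cauchy–Schwarz gives $Px\le g$. Since $g\le\frac12$, Lemma 4 gives
$$\langle f^{(t-1)},g\rangle\le\langle F,P^{t-1}g\rangle+\tfrac12|H|\le\beta|L|-c\,k(H)+\tfrac12|H|. \tag{8}$$
It follows that $k(H)=o(n)$.

As $d_ig_i^2\le1$, the non-pendant nodes of $L$ contribute at most $\|f^{(t-1)}\|\sqrt{k(H)}=o(n)$ to (7). On pendant nodes, $Px\le\xi g$. Hence $Z\le\xi\beta n+o(n)$, and so $\xi\to1$. Some node, say node 1, thus has $W(1)=\xi Z\ge\beta n-o(n)$.

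Now take $H=\{1\}$ and $k=k(\{1\})$. For every connected network and $t\in\mathcal T$, we have $W_t(1)=\langle f^{(t-1)},g\rangle+f^{(t-1)}_1$, so (8) yields
$$W_t(1)\le\beta_t(n-1)-ck+1. \tag{9}$$
Along our sequence, therefore, $k=o(n)$ and $W(1)=\beta n+o(n)$. The network consists of the hub 1, its $m=n-1-k$ leaves, and a set $B$ of $k$ other nodes. Since $G\neq S_n$, we have $k\ge1$.

**Step 2: $k$ is bounded.** Let $a_s$ be the common value of $f^{(s)}$ on the hub's leaves, and let $b_s=f^{(s)}_1$. Then
$$a_{s+1}=\tfrac12(a_s+b_s),\qquad b_{s+1}=a_s+O(k/n).$$
So $a_s-b_s=\frac12(-\frac12)^s+o(1)$ uniformly in $s$. Also $b_t=W(1)/d_1=\beta+o(1)$. The total of $W$ on these leaves is thus $2ma_t=(1-\beta)n+o(n)$, and its total on $B$ is $o(n)$.

By (2), $W\le1$ on the leaves, and $W(i)\le d_i/2\le k$ on $B$. With (9), this gives
$$|W|^2\le(\beta n-ck+1)^2+n+o(nk)=\beta^2n^2-(2\beta c-o(1))nk+O(n).$$
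Comparison with (6) shows that $k=O(1)$.

**Step 3: a bounded modification of the star loses.** Pass to a subsequence along which the network induced on $B\cup\{1\}$ is fixed. Let $G(m,j)$ consist of a hub, $m$ leaves, and $j$ copies of $B$, each attached to the hub as in $G$. Then $G=G(m,1)$ and $S_n=G(n-1,0)$.

Put $\varepsilon=1/m$ and $\eta=j/m$. Merge the $m$ leaves into one state, and merge the copies of each $v\in B$. The chain $P$ on $G(m,j)$ then induces a chain $K(\varepsilon,\eta)$ on $\{\text{hub},\text{leaf}\}\cup B$. Its hub row is
$$\frac{\bigl(\varepsilon,\ 1,\ (\eta A_{1v})_{v\in B}\bigr)}{1+\varepsilon+\eta\sum_{v\in B}A_{1v}},$$
and its other rows do not depend on $(\varepsilon,\eta)$. In $G(m,j)$ we have $W_t(1)=m\Phi_t(\varepsilon,\eta)$, where $\Phi_t$ is the hub coordinate of $(\varepsilon,1,\eta,\dots,\eta)K(\varepsilon,\eta)^t$. Note that $\Phi_t(0,0)=\beta_t$.

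The matrix $K(0,0)$ is block triangular. Its eigenvalues are $1$, $-\frac12$, and those of the $B$-block, which has spectral radius below one because $G$ is connected. For complex $(\varepsilon,\eta)$ near zero, the rows still sum to one. So $1$ remains a simple eigenvalue, and the others stay inside a fixed circle of radius less than one. The contour integral formula for $K^t$ then bounds $K^t$ uniformly in $t$ on a complex neighborhood of zero. By Cauchy's estimates, the second derivatives of $\Phi_t$ are bounded near zero, uniformly in $t$.

Fix $t\in\mathcal T$ and apply (9) to $G(m,j)$, with $m\to\infty$ and $j/m\to\eta>0$. This gives $\Phi_t(0,\eta)\le\beta_t(1+\eta k)-c\eta k$, and therefore $\partial_\eta\Phi_t(0,0)\le(\beta_t-c)k$. Along our sequence, Taylor's formula gives
$$W(1)=m\beta+\partial_\varepsilon\Phi_t(0,0)+\partial_\eta\Phi_t(0,0)+O(1/n),$$
$$w_t^*=(n-1)\beta+\partial_\varepsilon\Phi_t(0,0)+O(1/n).$$
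Hence $W(1)\le w_t^*-ck+O(1/n)\le w_t^*-c/2$.

Let $\Psi(w)=w^2+\frac{(n-w)^2}{n-1}=n+\frac n{n-1}(w-1)^2$, so that $n^2Q_t(S_n)=\Psi(w_t^*)$. Since $W$ is constant on the hub's leaves and bounded on $B$, we have $|W|^2=\Psi(W(1))+O(1)$. Both $W(1)$ and $w_t^*$ eventually exceed $n/5$, so $\Psi(w_t^*)-|W|^2\to\infty$. This contradiction proves (5). Letting odd $t$ tend to infinity in (5) settles $t=\infty$.

**Step 4: even $t\ge4$.** Put $a=\frac t2\lambda^{t-2}\in(0,\frac12]$. On $[0,1]$, the convex function $z^{t/2}-az$ has its minimum at $z=\lambda^2$ and its maximum at $z=1$. Hence
$$\mu^t=(\lambda^t-a\lambda^2)+a\mu^2+b\,\psi(\mu),\qquad b=1-\lambda^t-a(1-\lambda^2)>0,$$
where $0\le\psi\le1$ and $\psi(1)=1$. It follows that $\Delta_{\mu^t}=a\Delta_{\mu^2}+b\Delta_\psi$. For $G\ne S_n$, the case $t=2$ and (4) give
$$M(\mu^t)<a(1-\lambda^2)\Gamma+b\Gamma=(1-\lambda^t)\Gamma .$$
This completes the proof. ∎

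## Appendix B. Auxiliary Lemmas

**Lemma 1.** *For $r\in[0,1]$, the matrix $D+rA$ is positive definite, and $R_r(G)=\mathbf 1'(D+rA)^{-1}\mathbf 1$ satisfies $R_r(G)\le R_r(S_n)$. Moreover,*
$$R_1(S_n)=\frac{n^2-2n+4}{2(n+2)},$$
*and for $n\ge6$ and $r=\frac{n+2}{2(n-2)}$,*
$$(n+r)R_r(S_n)=\Bigl(\frac{2n^2-3n+2}{3n-2}\Bigr)^2.$$

*Proof.* Let $C(a,b)=a^2+b^2+2rab\ge0$ and $T(a)=2a-(1+r)a^2$. Then
$$u'(D+rA)u=(1+r)|u|^2+\sum_{\text{links }ij}C(u_i,u_j).$$
This proves definiteness, and it gives
$$R_r(G)=\max_u\Bigl[\sum_iT(u_i)-\sum_{\text{links }ij}C(u_i,u_j)\Bigr].$$
Given $u$, root a spanning tree at a node minimizing $T(u_i)$, and let $\pi(i)$ be the parent of $i$. The bracket is at most
$$\sum_{i\ne\text{root}}\Bigl[T(u_i)+\frac{T(u_{\pi(i)})}{n-1}-C(u_i,u_{\pi(i)})\Bigr].$$
Each summand is $\frac1{n-1}$ times the star's objective with $u_i$ on all leaves and $u_{\pi(i)}$ on the hub. The sum is therefore at most $R_r(S_n)$.

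On the star, $D+A$ maps the vector with leaf value $n$ and hub value $4-n$ to $(2n+4)\mathbf 1$. For the second value of $r$, the matrix $D+rA$ maps the vector with leaf value $2n$ and hub value $2-n$ to $\frac{(3n-2)^2}{2(n-2)}\mathbf 1$. Both formulas follow. ∎

**Lemma 2.** *Let $\psi(1)=1$, $r\in[0,1]$ and $\gamma_0\ge\gamma_1\ge0$. If $(1+r\mu)(\psi(\mu)-\frac12)^2\le\gamma_0+\gamma_1\mu$ on $[-1,1]$, then*
$$\bigl(\tfrac12+M(\psi)\bigr)^2\le(\gamma_0n+\gamma_1)R_r(G).$$

*Proof.* Write $\Delta_\psi=|\Delta_\psi|e$ with $|e|=1$ and $\mathbf 1'e=0$. Let $x=\frac1n\mathbf 1+\sqrt{(n-1)/n}\,e$. Then $\mathbf 1'x=|x|^2=1$ and $\langle f,(\psi(P)-\frac12I)x\rangle=\frac12+M(\psi)$. By Cauchy–Schwarz, the square of this quantity is at most
$$\langle f,(I+rP)^{-1}f\rangle\,\bigl\langle x,(I+rP)(\psi(P)-\tfrac12I)^2x\bigr\rangle\le R_r(G)\;x'(\gamma_0D+\gamma_1A)x .$$
Adding a link $ij$ raises the last quadratic form by $\gamma_0(x_i^2+x_j^2)+2\gamma_1x_ix_j\ge0$. On the complete network the form equals $\gamma_0n+\gamma_1$. ∎

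For the remaining lemmas, fix $H\subseteq N$ and put $L=N\setminus H$. A node $i\in L$ has $h_i$ neighbors in $H$ and $\ell_i$ neighbors in $L$, so $d_i=1+h_i+\ell_i$. Call it *pendant* if $(h_i,\ell_i)=(1,0)$. Let $k(H)$ be the number of non-pendant nodes of $L$. Define
$$F_i=1/d_i,\qquad g_i=\sqrt{h_i}/d_i\qquad(i\in L),$$
and set $F=g=0$ on $H$.

**Lemma 3.** *Let $\varphi(\mu)=a+b\mu+C/(1+r\mu)$, where $C\ge0$, $0<r<1$ and $\varphi(-1)\ge\varphi(1)=1$. Put $\kappa(p)=\frac{1+p\varphi(-p)}{1+p}$. If $y\ge0$ vanishes on $H$, then*
$$\langle y,\varphi(P)y\rangle\le\sum_{i\in L}y_i^2\Bigl[(h_i+1)\,\kappa\Bigl(\frac{h_i}{h_i+1}\Bigr)+\ell_i\,\kappa(1)\Bigr].$$

*Proof.* Partition the loops and links into pieces. For each $i\in L$, one piece consists of the loop at $i$ and its links to $H$. Every other loop or link is a piece by itself. Let $\tilde G$ be the disjoint union of the pieces, each with its own copies of its nodes. Give $\tilde G$ its own degree-weighted inner product and averaging matrix $\tilde P$.

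Assigning the value $u_i$ to every copy of $i$ preserves the bilinear forms $\langle u,v\rangle$ and $\langle u,Pv\rangle$, since both are sums over loops and links. Moreover,
$$\langle y,(I+rP)^{-1}y\rangle=\max_u\bigl[2\langle y,u\rangle-\langle u,(I+rP)u\rangle\bigr],$$
and on $\tilde G$ the maximum ranges over a larger space. So $\langle y,\varphi(P)y\rangle$ is at most the corresponding form on $\tilde G$, which we evaluate piece by piece.

On the piece of $i\in L$, the copied vector is $y_i$ at the center and zero elsewhere, with squared norm $(h_i+1)y_i^2$. Put $p=h_i/(h_i+1)$. The vector splits between the eigenvalues $1$ and $-p$ of $\tilde P$, which carry shares $\frac1{1+p}$ and $\frac p{1+p}$ of its squared norm. The piece thus contributes $(h_i+1)y_i^2\kappa(p)$.

A link $ij$ within $L$ contributes
$$\tfrac12(y_i+y_j)^2+\tfrac12\varphi(-1)(y_i-y_j)^2\le\kappa(1)(y_i^2+y_j^2).$$
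Pieces within $H$ contribute zero. ∎

**Lemma 4.** *Let $c=10^{-3}$. For $t=2$ and for every odd $t\ge3$,*
$$\langle F,P^{t-1}g\rangle\le\beta_t|L|-c\,k(H).$$

*Proof.* In each case we bound the left side by $\sum_{i\in L}V(h_i,\ell_i)$, where $V(1,0)=\beta_t$ and $V\le\beta_t-c$ at all other pairs. Throughout, $d=1+h+\ell\ge2$.

**Case $t=2$**, where $\beta_2=\frac14$. We have $\langle F,Pg\rangle=F'Ag$. Using $F_ig_j\le\frac12(F_i^2+g_j^2)$ on links within $L$, we may take
$$V=\frac{\sqrt h+\ell(1+h)/2}{d^2}.$$
Then $V(1,0)=\frac14$ and $V(0,1)=\frac18$. For $d\ge3$,
$$V\le\frac{(1+h)(1+\ell)}{2d^2}\le\frac{(d+1)^2}{8d^2}\le\frac29 .$$

**Case $t=3$**, where $\beta_3=\frac38$. Here $\langle F,P^2g\rangle=\sum_j(AF)_j(Ag)_j/d_j$. There are three kinds of terms.

- For $j\in H$, bound $g_i$ by $\sqrt{d_i-1}/d_i$. This bound and $F_i$ both decrease in $d_i\ge2$. By Chebyshev's sum inequality, term $j$ is at most $\sum_{i\in L}A_{ij}\sqrt{d_i-1}/d_i^2$.
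- For $j\in L$ with $\ell_j=0$, the term equals $\sqrt{h_j}/d_j^3$.
- For $j\in L$ with $\ell_j\ge1$, Cauchy–Schwarz bounds the term by $\frac{\ell_j+1}{d_j}\sum_{i\in L}A_{ij}\frac{F_i^2+g_i^2}2$. The prefactor is at most one.

For $\ell=0$ we may therefore take $V=\sqrt h\,(h^2+h+1)/(h+1)^3$. Its logarithmic derivative has the sign of $-(h-1)(h^2-h+1)$. So $V(1,0)=\frac38$, and $V(h,0)\le7\sqrt2/27<.37$ for $h\ge2$.

For $\ell\ge1$ we may take
$$d^2V=h\sqrt{d-1}+\Bigl(\ell+\frac{\ell+1}d\Bigr)\frac{1+h}2 .$$
Using $\sqrt{d-1}\le(d+3)/4$, we obtain
$$d^2V\le\frac{(d-1)(d+3)}4+\frac{\ell(d-3-2\ell)}4+\frac{(d+1)^2}{8d}.$$
For $d=2,3,4$ we have $\ell(d-3-2\ell)\le d-5$, which gives $V\le.266,\ .352,\ .362$ respectively. For $d\ge5$ we have $\ell(d-3-2\ell)\le(d-3)^2/8$, which gives $V\le\frac9{32}+\frac7{16d}<.37$.

**Case $t=2j+1$ with $j\ge2$.** Let $y=F+g$. Since $P^{2j}$ is positive semidefinite,
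$$\langle F,P^{2j}g\rangle\le\tfrac14\langle y,P^{2j}y\rangle. \tag{10}$$
We dominate $\mu^{2j}$ by a mixture of three functions that do not depend on $j$.

*(i) The majorant.* Put $v=-(2\mu+1)\in[-3,1]$ and $z=4\mu^2=(1+v)^2$. Define
$$\varphi_0=1,\qquad \varphi_1=\frac1{16}\Bigl(1+4v+\frac{48v^2}{7-3v}\Bigr),\qquad \varphi_2=\frac1{80}\Bigl(\frac{279v^2}{10-7v}-1\Bigr).$$
As functions of $\mu$, all three satisfy the hypotheses of Lemma 3. Indeed $7-3v=10+6\mu$ and $10-7v=17+14\mu$, all three equal $1$ at $\mu=1$, and at $\mu=-1$ they equal $1,\frac{17}{16},\frac{23}{20}$. We have
$$z^2\le16\varphi_1,\qquad (z-1)^2(1+2z)\le80\varphi_2+1. \tag{11}$$
These inequalities follow from the identities
$$48-(v^2+4v+6)(7-3v)=(v+3)(3v^2-4v+2),$$
$$279-(v+2)^2(2v^2+4v+3)(10-7v)=\tfrac{v+3}{14}\bigl[(14v^2+11v-18)^2+425v^2-766v+418\bigr],$$
because $3v^2-4v+2$ and $425v^2-766v+418$ have negative discriminants.

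Next, let $q(z)=\sum_{i=0}^{j-2}(j-1-i)z^i-\frac j2$. Then
$$z^j=\tfrac j2z^2-q(0)+(z-1)^2q(z).$$
The coefficients of $q$ are nonnegative, $q(0)=\frac j2-1$, and $q(4)\ge q(0)+4(j-2)=9q(0)$. Convexity on $[0,4]$ gives $q(z)\le q(4)(1+2z)/9$. By (11),
$$\mu^{2j}\le\omega_0\varphi_0+\omega_1\varphi_1+\omega_2\varphi_2,\qquad (\omega_0,\omega_1,\omega_2)=4^{-j}\Bigl(\tfrac{q(4)}9-q(0),\ 8j,\ \tfrac{80q(4)}9\Bigr). \tag{12}$$
Equality holds at $\mu=1$ and at $\mu=-\frac12$. In particular the weights, which are nonnegative, sum to one. Also $\omega_0\le\omega_2/80\le\frac1{80}$.

*(ii) Reduction to the three functions.* Let $\kappa_a$ be the function $\kappa$ of Lemma 3 for $\varphi_a$, and put $p=h/(h+1)$. By (10), (12) and Lemma 3, we may take $V=\sum_a\omega_aV_a$, where
$$V_a(h,\ell)=\frac{(1+\sqrt h)^2}{4d^2}\bigl[(h+1)\kappa_a(p)+\ell\kappa_a(1)\bigr].$$
We have $V_a(1,0)=\frac13\bigl(1+\frac12\varphi_a(-\frac12)\bigr)$, which equals $\frac12,\frac{11}{32},\frac{53}{160}$ for $a=0,1,2$. Equality in (12) at $\mu=-\frac12$ gives $V(1,0)=\beta_t$. Also $V_0=(1+\sqrt h)^2/(4d)\le\frac12$ everywhere. Since $\frac{79}{80}\cdot\frac1{512}>c$, it remains to prove
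$$V_a(h,\ell)\le V_a(1,0)-\tfrac1{512}\qquad\text{for }a=1,2\text{ and }(h,\ell)\ne(1,0). \tag{13}$$

*(iii) Removing $\ell$.* For $a=1,2$ we have $\kappa_a(1)\le1.1\le2\kappa_a(p)$. For $p\le\frac45$, the second inequality follows from $\varphi_a\ge-\frac1{80}$. For $p\ge\frac45$, it follows from $\varphi_a(-p)\ge\frac15$. Since $(h+1)(h+1+2\ell)=d^2-\ell^2$, we get
$$V_a(h,\ell)\le\Bigl(1-\frac{\ell^2}{d^2}\Bigr)U_a(h),\qquad U_a(h)=\frac{(1+\sqrt h)^2}{4(2h+1)}\bigl(1+p\varphi_a(-p)\bigr).$$
If $h=0$, then $U_a=\frac14$. If $h=1$ and $\ell\ge1$, then $V_a\le\frac89V_a(1,0)$. Both cases satisfy (13). For $h\ge2$ it suffices to show $U_1(h)\le\frac{175}{512}$ and $U_2(h)\le.328$.

*(iv) The range $h\ge2$.* Substituting $v=(h-1)/(h+1)$ gives
$$1+p\varphi_1(-p)=\frac{66h^3+115h^2+201h+80}{16(h+1)^2(2h+5)},$$
$$1+p\varphi_2(-p)=1-\frac h{80(h+1)}+\frac{279\,h(h-1)^2}{80(h+1)^2(3h+17)}.$$
For $h\le10$ the values, rounded up, are as follows. They satisfy the required bounds, since $\frac{175}{512}>.341$.

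| $h$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $U_1$ | .331 | .332 | .335 | .337 | .338 | .339 | .340 | .340 | .340 |
| $U_2$ | .299 | .291 | .291 | .294 | .297 | .300 | .302 | .305 | .307 |

Let $h\ge11$. For $U_1$, use $(1+\sqrt h)^2\le\frac54(h+4)$. The bound $U_1\le\frac{175}{512}$ then follows from
$$8h^4-58h^3-167h^2-998h-465\ge0 .$$
This polynomial equals $8280$ at $h=11$, and its ratio to $h^4$ is increasing.

For $U_2$, use $(1+\sqrt h)^2\le\frac{20}{51}(3h+17)$, $\frac{279}{80}\le\frac72$, and
$$\frac{h(h-1)^2}{(h+1)^2}=h-4+\frac{8h+4}{(h+1)^2}\le h-\frac{10}3 .$$
These give
$$U_2(h)\le\frac5{51}\cdot\frac{13h/2+16/3}{2h+1}.$$
The right side decreases in $h$ and is below $.328$ at $h=11$. This proves (13) and the lemma. ∎
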